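# Multiclass Classification for Hawkes Processes: A Short Proof of the Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denis, Dion-Blanc and Sansonnet classify the paths of a mixture of linear Hawkes processes by estimating the class weights and then minimizing an empirical square loss. They bound the excess risk by a multiple of $(d\log(n)/n)^{1/4}$, and by a multiple of $(d\log(n)/n)^{1/2}$ when the two steps use independent samples. We obtain both results from one elementary argument. An identity for reweighted probability vectors controls both the error on the weights and the discretization of the kernels, and only the first moment of the number of jumps is needed. The argument also gives the exponent $1/2$ without sample splitting. It requires no stability condition, and its constant does not depend on the class probabilities.

## 1 Introduction

Hawkes processes (Hawkes, 1971) describe event sequences in which each event makes later events more likely. When such sequences come from several populations, one may wish to learn from labeled examples which population produced a new sequence. Denis et al. (2021) propose a two-step procedure for this task. Their main result is its rate of convergence, given in their Theorem 4.2 for a single sample and in their Theorem 4.3 for a split sample. The present paper gives a simpler proof of both statements.

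The original proof first establishes continuity of the conditional probabilities in the parameters, through a Doob decomposition and fourth-moment bounds drawn from the exponential moments of Hawkes processes. It then restricts to an event where all estimated weights are bounded below, and introduces an auxiliary minimizer of the true risk. The two theorems follow from separate arguments, based on the inequalities of Hoeffding and of Bernstein. The extensions to multivariate Hawkes processes (Denis et al., 2024) and to diffusions (Denis & Ella-Mintsa, 2025) keep an independent sample for the weights. For a general empirical process treatment of in-sample nuisance estimates, see van der Laan (2026, Section 5.3).

Our proof rests on two observations. First, changing the weights, the baseline or the kernels merely reweights the vector of conditional probabilities, and one identity (Lemma 3.3) controls any reweighting. For the weights it gives a $\chi^2$ bound that remains valid when some estimated weights vanish, so there is no exceptional event. For the Hawkes parameters it gives a pathwise bound linear in the number of jumps, so the martingale computation and the higher moments disappear. Second, the estimated weights take only polynomially many values. A single bound over a finite set therefore covers the split and the unsplit procedure together.

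The other ingredients are known. From Denis et al. (2021) we keep the use of a net and the comparison of the excess risk with twice its empirical version. The finite-class bound (Lemma A.1) is a standard least squares argument going back at least to Barron (1991); see van Erven et al. (2015) and Mehta (2017) for versions based on exponential moments. Counting empirical distributions comes from the method of types (Cover & Thomas, 2006, Chapter 11). Reweighting under a change of class weights is used by Saerens et al. (2002), and Lemma 3.3 is akin to the usual treatment of the normalizing constant in importance sampling (Agapiou et al., 2017). All of these steps are proved below. From point process theory, the proof uses only the definition of the intensity and the likelihood formula.

Section 2 describes the model, and Section 3 studies plug-in classifiers. The procedure and its rate are given in Section 4, followed by a discussion in Section 5. The proofs come after the references.

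## 2 General framework

We fix the notation in Section 2.1 and identify the optimal classifier in Section 2.2.

### 2.1 Statistical setting

Let $K\ge2$ and $\mathcal Y=\{1,\dots,K\}$. We write $\mathcal P\subset\mathbb R^K$ for the simplex of probability vectors, $e_1,\dots,e_K$ for its vertices and $\|\cdot\|$ for the Euclidean norm. The diameter of $\mathcal P$ is $\sqrt2$.

The label $Y\in\mathcal Y$ has an unknown law $\mathbf p^*\in\mathcal P$ with positive entries. The feature is the set $\mathcal T=\{T_1,\dots,T_{N_T}\}$ of jump times of a simple counting process $(N_t)_{0\le t\le T}$.

**Conditional intensity** For a baseline $\mu>0$ and nonnegative measurable kernels $\mathbf h=(h_1,\dots,h_K)$, put $\theta=(\mu,\mathbf h)$ and

$$\lambda_k^\theta(t)=\mu+\sum_{T_i<t}h_k(t-T_i).$$

Given $Y=k$, the process $N$ has intensity $\lambda_k^{\theta^*}$, where $\theta^*=(\mu^*,\mathbf h^*)$ is unknown.

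**Objective** A classifier is a measurable map $g$ from event sequences to $\mathcal Y$. We want its risk $\mathcal R(g)=\mathbb P(g(\mathcal T)\ne Y)$ to be small.

### 2.2 Bayes rule

Let $\pi_k^*(\mathcal T)=\mathbb P(Y=k\mid\mathcal T)$. Since $\mathcal R(g)=1-\mathbb E[\pi^*_{g(\mathcal T)}(\mathcal T)]$, the risk is minimized by $g^*\in\operatorname{argmax}_k\pi_k^*$. We set $\mathcal E(g)=\mathcal R(g)-\mathcal R(g^*)$. For $\mathbf p\in\mathcal P$, define

$$F_k^\theta(\mathcal T)=\sum_{T_i\in\mathcal T}\log\lambda_k^\theta(T_i)-\int_0^T\lambda_k^\theta(t)\,\mathrm dt,\qquad \pi_{\mathbf p,\theta}=\left(\frac{p_k\mathrm e^{F_k^\theta}}{\sum_jp_j\mathrm e^{F_j^\theta}}\right)_{k\in\mathcal Y}.$$

**Proposition 2.1.** *Almost surely, $\pi^*(\mathcal T)=\pi_{\mathbf p^*,\theta^*}(\mathcal T)$.*

## 3 Plug-in type classifier

Sections 3.1 and 3.2 contain the assumptions and definitions. Section 3.3 states the reweighting inequality and its consequences.

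### 3.1 Assumptions

Fix $0<\mu_0<\mu_1$ and $A>0$. Let $\mathcal H_A^K$ be a set of $K$-tuples of nonnegative measurable kernels satisfying

$$\|\mathbf h\|_{\infty,T}:=\max_{k\in\mathcal Y}\sup_{t\in[0,T]}|h_k(t)|\le A.$$

**Assumption 3.1.** *The true kernels satisfy $\mathbf h^*\in\mathcal H_A^K$.*

**Assumption 3.2.** *The true baseline satisfies $\mu^*\in[\mu_0,\mu_1]$.*

Denis et al. (2021) also assume $\int h_k^*<1$ and $\min_kp_k^*>p_0$. Neither condition is used here.

### 3.2 Definitions

The parameter set is $\Theta=[\mu_0,\mu_1]\times\mathcal H_A^K$. We call $\theta,\theta'\in\Theta$ *$\varepsilon$-close* if $|\mu-\mu'|\le\varepsilon$ and $\|\mathbf h-\mathbf h'\|_{\infty,T}\le\varepsilon$.

A *score* is a measurable map $\pi$ from event sequences to $\mathcal P$. Its plug-in classifier and its quadratic error are

$$g_\pi\in\operatorname*{argmax}_{k\in\mathcal Y}\pi_k,\qquad D(\pi)=\mathbb E\|\pi(\mathcal T)-\pi^*(\mathcal T)\|^2.$$

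When $\pi$ depends on the learning sample, $D(\pi)$ and $\mathcal E(g_\pi)$ are computed with that sample held fixed.

### 3.3 Properties

**Lemma 3.3** (Reweighting)**.** *Let $q\in\mathcal P$ and $r\in[0,\infty)^K$ with $\sum_jr_jq_j>0$, and let $q_k'=r_kq_k/\sum_jr_jq_j$. Then*

$$q'-q=\sum_kq_k(r_k-1)(e_k-q'),\qquad\text{and hence}\qquad\|q'-q\|^2\le2\sum_kq_k(r_k-1)^2.$$

The normalizing constant does not appear in this bound, so we never have to bound it from below. We apply the lemma once to the weights and once to the Hawkes parameters.

**Proposition 3.4.** *Let $\mathbf p\in\mathcal P$, possibly with zero entries, and let $L=\max(T,1/\mu_0)$.*

*(i) We have $D(\pi_{\mathbf p,\theta^*})\le2\sum_k(p_k-p_k^*)^2/p_k^*$.*

*(ii) If $\theta,\theta'\in\Theta$ are $\varepsilon$-close, then for every event sequence $\mathcal T$,*

$$\|\pi_{\mathbf p,\theta'}(\mathcal T)-\pi_{\mathbf p,\theta}(\mathcal T)\|\le2\sqrt{L\varepsilon}\,(1+N_T).$$

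We also need two classical facts. The first is the comparison inequality for the square loss (see Zhang, 2004).

**Proposition 3.5.** *(i) Every score satisfies $\mathcal E(g_\pi)\le\sqrt{2D(\pi)}$.*

*(ii) Under Assumptions 3.1 and 3.2, $\mathbb E[N_T]\le\mu_1T\mathrm e^{AT}$.*

## 4 Classification procedure

Section 4.1 recalls the procedure of Denis et al. (2021). Its rate is stated in Section 4.2, and the constant is examined in Section 4.3.

### 4.1 Estimation strategy

We observe $n\ge2$ independent copies $(\mathcal T^i,Y^i)$ of $(\mathcal T,Y)$. The procedure has two versions.

- **Single sample.** Here $m=n$, and $\widehat{\mathbf p}$ is the empirical law of $Y^1,\dots,Y^n$.
- **Split sample.** Here $n=2m$, and $\widehat{\mathbf p}$ is the empirical law of $Y^{m+1},\dots,Y^n$.

**Resulting estimator** In both versions, let

$$\widehat{\mathcal R}(\pi)=\frac1m\sum_{i=1}^m\|e_{Y^i}-\pi(\mathcal T^i)\|^2,\qquad\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\widehat{\mathcal R}(\pi_{\widehat{\mathbf p},\theta}),$$

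and put $\widehat\pi=\pi_{\widehat{\mathbf p},\widehat\theta}$ and $\widehat g=g_{\widehat\pi}$. As in the original paper, a measurable minimizer is taken as given. We use only the inequality

$$\widehat{\mathcal R}(\widehat\pi)\le\widehat{\mathcal R}(\pi_{\widehat{\mathbf p},\theta^*}).\tag{1}$$

The original criterion compares $2\pi-1$ with $2e_Y-1$. It equals $4\widehat{\mathcal R}$ and has the same minimizers. It is minimized there over $\mu\in(\mu_0,\mu_1)$, and (1) still holds in that case by continuity in $\mu$.

### 4.2 Rates of convergence

**Assumption 4.1.** *There are $d\ge1$ and $C_0>0$ such that, for every $\varepsilon\in(0,1)$, the set $\mathcal H_A^K$ contains an $\varepsilon$-net $\mathcal H_\varepsilon$ for $\|\cdot\|_{\infty,T}$ with $\log|\mathcal H_\varepsilon|\le C_0\log(\varepsilon^{-d})$.*

This is the entropy assumption of Denis et al. (2021), with its constant named $C_0$.

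**Theorem 4.2.** *Under Assumptions 3.1, 3.2 and 4.1, both versions of the procedure satisfy*

$$\mathbb E[\mathcal R(\widehat g)-\mathcal R(g^*)]\le C\left(\frac{d\log n}{n}\right)^{1/2},$$

*where $C$ depends only on $K$, $T$, $\mu_0$, $\mu_1$, $A$ and $C_0$.*

For the split sample, this is Theorem 4.3 of Denis et al. (2021). For the single sample, it strengthens their Theorem 4.2: the left-hand side lies in $[0,1]$, so it is at most its own square root, and hence at most $\sqrt C\,(d\log(n)/n)^{1/4}$.

### 4.3 Comments

**The constant** Theorem 4.3 of Denis et al. (2021) calls its constant numerical. We read this according to the convention of their proofs, where constants do not depend on $n$ but may depend on the model.

No absolute constant can work for all models and all $n$. To see this, take $n$ even, $K=n$ equally likely classes, $\mu^*=1$, and $h_k^*=\frac{k}{2Ks}\mathbb 1_{[0,s]}$ with $s=K^K$. The $s$ possible $K$-tuples of these kernels lie within $1/s$ of each other, so they satisfy Assumption 4.1 with $C_0=d=1$. Given $Y=k$, the law of large numbers for Hawkes processes (Bacry et al., 2013, Theorem 1) gives $N_T/T\to(1-k/(2K))^{-1}$ almost surely. These limits are distinct, so $\mathcal R(g^*)\to0$ as $T\to\infty$. On the other hand, the split classifier predicts only labels with $\widehat p_k>0$. There are at most $K/2$ of them, so $\mathcal R(\widehat g)\ge1/2$.

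**Large samples** The constant does become absolute for large $n$. In the split version, for $n$ above a threshold depending only on $K,T,\mu_0,\mu_1,A$, our proof gives

$$\mathbb E[\mathcal E(\widehat g)]\le23\left(\frac{(1+C_0d)\log n}{n}\right)^{1/2}.\tag{2}$$

## 5 Discussion

The single-sample procedure is the one used in the experiments of Denis et al. (2021), who note that splitting makes no practical difference. Theorem 4.2 agrees with this observation, since both versions satisfy the same bound.

The linear form of the intensity enters the proof only through the bounds $\mu_0\le\lambda_k^\theta(t)\le\mu_1+AN_{t^-}$ and, for $\varepsilon$-close parameters, $|\lambda_k^\theta-\lambda_k^{\theta'}|\le\varepsilon(1+N_T)$. Up to constants, these also hold for intensities $\Psi(\mu+\sum_{T_i<t}h_k(t-T_i))$ with bounded signed kernels, when $\Psi$ is a known Lipschitz function bounded below by a positive constant. The same proof therefore covers these nonlinear Hawkes processes.

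# Proofs

Section A contains the only deviation bound that we need. Section B proves the statements of Sections 2 to 4 in order.

## A A technical result

For a score $\pi$, define

$$\ell_\pi(\mathcal T,Y)=\|e_Y-\pi(\mathcal T)\|^2-\|e_Y-\pi^*(\mathcal T)\|^2,\qquad\widehat D(\pi)=\frac1m\sum_{i=1}^m\ell_\pi(\mathcal T^i,Y^i).$$

Thus $\widehat D(\pi)=\widehat{\mathcal R}(\pi)-\widehat{\mathcal R}(\pi^*)$. Since $\mathbb E[e_Y\mid\mathcal T]=\pi^*(\mathcal T)$, we have $\mathbb E[\ell_\pi]=D(\pi)$. Since $\mathcal P$ has diameter $\sqrt2$, we have pointwise

$$|\ell_\pi|\le2,\qquad|\ell_\pi-\ell_{\pi'}|\le2\sqrt2\,\|\pi-\pi'\|.\tag{3}$$

**Lemma A.1.** *Let $\Pi_0$ be a finite deterministic set of scores, and let*

$$U=\max_{\pi\in\Pi_0}\Big(|\widehat D(\pi)-D(\pi)|-\tfrac12D(\pi)\Big).$$

*Then $\mathbb E[U]\le16\log(2|\Pi_0|)/m$.*

*Proof.* Taking $\pi'=\pi^*$ in (3) gives $\mathbb E[\ell_\pi^2]\le8D(\pi)$. Let $\sigma=\pm1$. As $\mathrm e^x\le1+x+x^2$ for $|x|\le1$,

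$$\mathbb E\big[\mathrm e^{\sigma\ell_\pi/16}\big]\le1+\frac{\sigma D(\pi)}{16}+\frac{D(\pi)}{32}\le\exp\left(\frac{(\sigma+\frac12)D(\pi)}{16}\right).$$

By independence of the observations,

$$\mathbb E\exp\Big(\frac m{16}\Big[\sigma\big(\widehat D(\pi)-D(\pi)\big)-\tfrac12D(\pi)\Big]\Big)\le1.$$

Summing over $\sigma$ and $\pi$ gives $\mathbb E[\mathrm e^{mU/16}]\le2|\Pi_0|$, and Jensen's inequality concludes. □

## B Proofs of main results

*Proof of Proposition 2.1.* For a point process on $[0,T]$ with intensity $\lambda$, the event sequences with exactly $j$ jumps $t_1<\dots<t_j$ have Lebesgue density $\prod_{i\le j}\lambda(t_i)\exp(-\int_0^T\lambda(t)\,\mathrm dt)$, read as a point mass when $j=0$ (Daley & Vere-Jones, 2003, Proposition 7.2.III). Given $Y=k$, the sequence $\mathcal T$ thus has density $\exp(F_k^{\theta^*})$ with respect to a measure that does not depend on $k$. The claim is then Bayes' formula. □

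*Proof of Lemma 3.3.* We have $\sum_kr_kq_k(e_k-q')=0$ and $\sum_kq_k(e_k-q')=q-q'$. Subtracting gives the identity. The inequality follows from the convexity of $\|\cdot\|^2$ and from $\|e_k-q'\|^2\le2$. □

*Proof of Proposition 3.4.* (i) By Proposition 2.1, $\pi_{\mathbf p,\theta^*}(\mathcal T)$ is the reweighting of $\pi^*(\mathcal T)$ by $r_k=p_k/p_k^*$. Apply Lemma 3.3 and take expectations, using $\mathbb E[\pi_k^*(\mathcal T)]=p_k^*$.

(ii) On $[0,T]$, the intensities $\lambda_k^\theta$ and $\lambda_k^{\theta'}$ are at least $\mu_0$ and differ by at most $\varepsilon(1+N_T)$. The logarithm is $1/\mu_0$-Lipschitz on $[\mu_0,\infty)$, so

$$|F_k^{\theta'}-F_k^\theta|\le\varepsilon(1+N_T)\left(T+\frac{N_T}{\mu_0}\right)\le L\varepsilon(1+N_T)^2=:a.$$

The vector $\pi_{\mathbf p,\theta'}$ is the reweighting of $\pi_{\mathbf p,\theta}$ by $r_k=\exp(F_k^{\theta'}-F_k^\theta-a)\in[\mathrm e^{-2a},1]$. Since $(1-r_k)^2\le1-r_k\le2a$, Lemma 3.3 gives $\|\pi_{\mathbf p,\theta'}-\pi_{\mathbf p,\theta}\|^2\le4a$. □

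*Proof of Proposition 3.5.* (i) Write $g=g_\pi$ and omit the argument $\mathcal T$. Since $\pi_g\ge\pi_{g^*}$,

$$\mathcal E(g)=\mathbb E[\pi^*_{g^*}-\pi^*_g]\le\mathbb E\langle\pi^*-\pi,\,e_{g^*}-e_g\rangle\le\sqrt2\,\mathbb E\|\pi-\pi^*\|\le\sqrt{2D(\pi)}.$$

(ii) For an integer $j\ge1$ and $t\le T$, the definition of the intensity gives

$$\mathbb E[N_t\wedge j]=\mathbb E\int_0^t\mathbb 1_{\{N_{s^-}<j\}}\lambda_Y^{\theta^*}(s)\,\mathrm ds\le\mu_1T+A\int_0^t\mathbb E[N_s\wedge j]\,\mathrm ds.$$

Apply Grönwall's lemma and let $j\to\infty$. □

*Proof of Theorem 4.2.* Let $\varepsilon=n^{-2}$. Let $\Theta_\varepsilon$ consist of $\theta^*$ and of all $(\mu,\mathbf h)\in\Theta$ with $\mu\in\mu_0+\varepsilon\mathbb Z$ and $\mathbf h\in\mathcal H_\varepsilon$. In both versions, $\widehat{\mathbf p}$ belongs to $\mathcal P_m=\{\mathbf p\in\mathcal P:m\mathbf p\in\mathbb Z^K\}$, which has at most $(m+1)^{K-1}$ elements. The deterministic set

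$$\Pi_0=\{\pi_{\mathbf p,\theta}:\ \mathbf p\in\mathcal P_m,\ \theta\in\Theta_\varepsilon\}$$

therefore satisfies

$$\log(2|\Pi_0|)\le(K-1)\log(m+1)+\log(4+2\mu_1n^2)+2C_0d\log n.\tag{4}$$

Let $U$ be as in Lemma A.1. By its definition, every $\pi\in\Pi_0$, even one chosen from the data, satisfies

$$D(\pi)\le2\widehat D(\pi)+2U,\qquad2\widehat D(\pi)\le3D(\pi)+2U.\tag{5}$$

Choose $\bar\theta\in\Theta_\varepsilon$ that is $\varepsilon$-close to $\widehat\theta$. Both $\bar\pi=\pi_{\widehat{\mathbf p},\bar\theta}$ and $\tilde\pi=\pi_{\widehat{\mathbf p},\theta^*}$ belong to $\Pi_0$. By (3) and Proposition 3.4(ii), we have pointwise

$$|\ell_{\widehat\pi}-\ell_{\bar\pi}|\le\delta(\mathcal T):=\frac{6\sqrt L\,(1+N_T)}{n}.$$

Put $\eta=\mathbb E[\delta(\mathcal T)]$ and $\widehat\eta=m^{-1}\sum_{i\le m}\delta(\mathcal T^i)$. Then $D(\widehat\pi)\le D(\bar\pi)+\eta$, and (1) gives $\widehat D(\bar\pi)\le\widehat D(\widehat\pi)+\widehat\eta\le\widehat D(\tilde\pi)+\widehat\eta$. Using each inequality of (5) once,

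$$\begin{aligned}D(\widehat\pi)&\le2\widehat D(\bar\pi)+2U+\eta\\&\le2\widehat D(\tilde\pi)+2U+\eta+2\widehat\eta\\&\le3D(\tilde\pi)+4U+\eta+2\widehat\eta.\end{aligned}$$

We now take expectations. We have $\mathbb E[\widehat\eta]=\eta$. Since $\mathbb E(\widehat p_k-p_k^*)^2=p_k^*(1-p_k^*)/m$, Proposition 3.4(i) gives $\mathbb E[D(\tilde\pi)]\le2(K-1)/m$. With Lemma A.1 and Proposition 3.5(ii), we obtain

$$\mathbb E[D(\widehat\pi)]\le\frac{6(K-1)+64\log(2|\Pi_0|)}{m}+\frac{18\sqrt L\,(1+\mu_1T\mathrm e^{AT})}{n}.\tag{6}$$

By (4), and since $m\ge n/2$, $n\ge2$ and $d\ge1$, the right-hand side is at most $C'd\log(n)/n$, where $C'$ depends only on $K,T,\mu_0,\mu_1,A,C_0$. Finally, Proposition 3.5(i) and Jensen's inequality give $\mathbb E[\mathcal E(\widehat g)]\le(2\,\mathbb E[D(\widehat\pi)])^{1/2}$. □

*Proof of Equation (2).* In the split version, $\widehat{\mathbf p}$ is independent of the first $m$ observations. We may thus apply Lemma A.1 conditionally on $\widehat{\mathbf p}$, with $\{\widehat{\mathbf p}\}$ in place of $\mathcal P_m$. The first term on the right of (4) disappears, and (6) yields

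$$2\,\mathbb E[D(\widehat\pi)]\le\frac{512(1+C_0d)\log n+B}{n},$$

where $B$ depends only on $K,T,\mu_0,\mu_1,A$. As $23^2=512+17$, the bound (2) holds once $17\log n\ge B$. □
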